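# Convex readouts of two-layer networks after one gradient step: exact asymptotics for general losses and penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-layer network whose first layer receives one gradient step at the maximal learning rate, and whose readout then minimizes a convex loss plus a strongly convex separable penalty. The width and both batch sizes are proportional to the input dimension. We prove that the laws of the test predictions, of the training predictions and of the readout weights converge, and we determine the limits through a finite system of equations. The result covers the logistic, hinge, Huber and absolute losses and the elastic net. It holds for the trained network itself, not only for a spiked random features approximation. Earlier rigorous formulas at this learning rate were limited to ridge regression after a step on a superlinear batch. As an application, we show that under the square loss every non-quadratic penalty in our class is strictly worse than a suitable ridge penalty.

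## 1 Introduction

One large gradient step is the simplest form of training that takes a two-layer network out of the kernel regime. It adds to the first-layer weights a rank-one component correlated with the target [1], along which the readout can fit non-linear functions [3].

Cui et al. [2] gave the first sharp description of the resulting test error. They modelled the trained layer by spiked random features (sRF) with an isotropic bulk, and solved this model by the non-rigorous replica method, for a ridge penalty and convex losses. Dandi et al. [4] then proved an exact formula for the square loss with a ridge penalty, allowing a finitely supported second-layer initialization. Their reduction to the sRF needs a first batch of size $d^{1+\epsilon}$, and their resolvent method needs the closed form of the ridge estimator.

This paper treats readouts that have no closed form, at proportional batch size. Our **main contributions** are the following.

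- **Exact asymptotics for convex readouts.** We characterize the trained network for a broad class of convex losses and strongly convex penalties, smooth or not (Theorem 3.3). We prove that the equations have a solution and that every solution gives the correct limit.
- **Conditional Gaussian equivalence in both indices.** We replace both the samples and the trained neurons by Gaussian vectors (Theorem 3.2). The second replacement is needed because a non-quadratic penalty sees more of the weight matrix than its spectral data.
- **The cost of sparsity.** Under the square loss, any non-quadratic penalty loses to a ridge penalty by an explicit positive amount (Corollary 4.1).

## 2 Setting, Motivation and Related Work

**Setting.** The network and the data are
$$f_{W,a}(x)=\frac1{\sqrt p}\sum_{i=1}^p a_i\sigma(w_i\cdot x),\qquad x\sim N(0,I_d),\qquad y=\sigma_\star(\theta\cdot x,\xi_0),$$
where $\|\theta\|=1$ and $\xi_0\sim N(0,1)$ is independent label noise.

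The neurons form $k$ groups $I_1,\dots,I_k$ of sizes $p_q=\lfloor\beta_qd\rfloor$, and $\beta=\sum_q\beta_q$. When $i$ and $q$ appear together, $i\in I_q$. The initial rows $w_i^0$ are independent and uniform on the unit sphere, and $a_i^0=\tilde a_q/\sqrt p$. The main setting of [2] is $k=1$.

A first batch $(X_0,y^0)$ of $n_0=\lfloor\alpha_0d\rfloor$ samples is used for one gradient step on the square loss, with learning rate $\tilde\eta p$:
$$w_i^1=w_i^0+\frac{u_q}{n_0}\sum_{j=1}^{n_0}\big(y_j^0-f_{W^0,a^0}(x_j^0)\big)\sigma'(w_i^0\cdot x_j^0)\,x_j^0,\qquad u_q=\tilde\eta\tilde a_q. \tag{1}$$
The readout is trained on $n=\lfloor\alpha d\rfloor$ fresh samples $(X,y)$:
$$\hat a=\operatorname*{argmin}_{a\in\mathbb R^p}\ \sum_{\mu=1}^n\ell\big(y_\mu,f_{W^1,a}(x_\mu)\big)+\sum_{i=1}^pg_q(a_i). \tag{2}$$
We let $d\to\infty$ with $\alpha,\alpha_0,\beta_q>0$ and $u_q$ fixed.

A measurable function $F(y,f)$ is *regular* if it is locally Lipschitz in $f$ and, for some $L$ and uniformly over the range of the labels,
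$$|F(y,0)|+|F(y,1)|\le L,\qquad |F'(y,f)-F'(y,\bar f)|\le L(1+|f-\bar f|)$$
wherever the derivatives in $f$ exist. It is *smooth* if moreover it is $C^2$ in $f$ with $F''$ bounded. Throughout, $\xi\sim N(0,1)$. If $F$ is regular and $0<\varepsilon\le 1$, then $F_\varepsilon(y,f)=\mathbb EF(y,f+\varepsilon\xi)$ is smooth and $|F_\varepsilon-F|\le C\varepsilon$.

**Assumption 2.1.**

1. The activation $\sigma$ is odd and $C^\infty$, and it and each of its derivatives are bounded. The link $\sigma_\star$ is bounded and measurable, with $\mathbb Ey^2>0$.
2. The loss $\ell$ is regular, nonnegative and convex in $f$. With positive probability over $y$, the point $f=0$ does not minimize $\ell(y,\cdot)$.
3. Each $g_q$ is regular, even and $\lambda$-strongly convex for some $\lambda>0$, with $g_q(0)=0$.
4. The functions $\mu_0^1,\dots,\mu_0^k$ of (6) are linearly independent.

For $k=1$, item 4 holds whenever $u_1\mathbb E\sigma'(\xi)\ne0$. For $\sigma=\mathrm{erf}$ or $\sin$, it holds whenever the $|u_q|$ are distinct and nonzero.

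For regular $F$, and with $\hat f=f_{W^1,\hat a}$, we study
$$T_{\rm te}=\mathbb E_{x,y}F(y,\hat f(x)),\qquad T_{\rm tr}=\frac1n\sum_\mu F(y_\mu,\hat f(x_\mu)),\qquad T_q=\frac1{p_q}\sum_{i\in I_q}F(\hat a_i). \tag{3}$$
In $T_q$ the function $F$ has no label argument. The test error of [2] is $T_{\rm te}$ with $F=(y-f)^2$ and noiseless labels.

**Motivation.** Readouts are usually trained with a logistic or hinge loss for classification, with a robust loss when there are outliers, and with an $\ell_1$ term when neurons are to be pruned. Ridge formulas say nothing about these procedures. It also matters that the analysis concerns the network itself. As observed in [4], the bulk of $W^1$ is anisotropic when $n_0\asymp d$, and the change in its row norms affects the test error.

**Further related works.** Conditional Gaussian equivalence was introduced and proved for ridge regression in [3]. Smaller learning rates are treated in [5], and a second step in [6]. For *untrained* random features, convex losses are covered by [7, 8, 9] and general penalties by [10]. A surrogate for convex risk minimization with general penalties and non-Gaussian samples appears in [11]. To our knowledge, none of these works gives the limit of (2).

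Our proofs borrow the following ideas.

- Comparing soft minima to prove universality follows [8].
- Interpolation with Stein kernels comes from [12], and their control through Hessians from [13].
- Lemma A.1 is a variant of an estimate in [14].
- Reaching a convex minimizer through an iteration follows [17]. We track the iteration with the master theorem of [15], in an operator form close to [16].
- Infinite-dimensional convex programs were used to study fixed-point equations in [18].

## 3 Main Technical Results

Assumption 2.1 is in force throughout, and limits of random quantities are in probability.

### 3.1 The first-layer weights after one gradient step

Set $h_1=\mathbb E\sigma'(\xi)$, $h_3=\mathbb E\sigma'''(\xi)$, $\psi=\sigma'-h_1$, $\tau^2=\mathbb E\psi^2$ and $h_\star=\mathbb E[y\,\theta\cdot x]$. Inside expectations, $\psi$ stands for $\psi(\xi)$. Define
$$\bar v=\Big(h_\star^2+\frac{\mathbb Ey^2}{\alpha_0}\Big)^{1/2},\qquad \gamma=\frac{h_\star}{\bar v},\qquad r_q=u_qh_1\bar v,\qquad c_q=1+\frac{u_q^2\tau^2\,\mathbb Ey^2}{\alpha_0}.$$
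The last three are the alignment, spike strength and bulk variance of [2]. Note that $|\gamma|<1$.

We also need finer data from the first batch. With powers taken entrywise, let
$$v_l=\frac{X_0^\top(y^0)^l}{n_0}\quad(l=1,3),\qquad v=v_1,\qquad S=\frac{\tau^2d}{n_0^2}X_0^\top\mathrm{diag}(y^0)^2X_0,$$
and
$$\Sigma_q=\begin{pmatrix}I+u_q^2S&\varpi_q\\ \varpi_q^\top&\vartheta_q\end{pmatrix},\qquad \varpi_q=2u_qh_3v_1+\frac{u_q^3\,\mathbb E\psi^3}{\alpha_0^2}v_3, \tag{4}$$
$$\vartheta_q=4u_q^2\Big(h_3^2h_\star^2+\frac{\mathbb Ey^2\,\mathbb E[\xi^2\psi^2]}{\alpha_0}\Big)+u_q^4\Big(\frac{\mathbb Ey^4\,\mathrm{Var}(\psi^2)}{\alpha_0^3}+\frac{2\tau^4(\mathbb Ey^2)^2}{\alpha_0^2}\Big).$$
Let $\mathcal C\subset\mathbb R^p$ be the space of vectors that sum to zero in each group, and let $P$ be the orthogonal projection onto $\mathcal C$.

**Proposition 3.1.**

(a) One has $w_i^1=w_i+u_qh_1\hat v$, where $\|\hat v-v\|\to0$, $\|v\|\to\bar v$ and $\theta\cdot v\to h_\star$. There are pairs $(\tilde w_i,\delta_i)$, independent given the first batch, such that

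- $\|W-\tilde W\|\to0$;
- $\|P(\delta'-\delta)\|=o(\sqrt d)$, where $\delta_i'=\sqrt d(\|w_i\|^2-c_q)$;
- the conditional covariance of $(\sqrt d\,\tilde w_i,\delta_i)$ is $\Sigma_q+o(1)$ in operator norm.

(b) Let $\phi=\tau^2y^2/\alpha_0^2$ and $z>0$. The spectral law of $S$ converges to a law $\nu$, and $\mathsf s=\int(\varrho+z)^{-1}d\nu(\varrho)$ is the positive solution of $1/\mathsf s=z+\alpha_0\mathbb E\frac{\phi}{1+\phi\mathsf s}$. Put $G=(S+z)^{-1}$, $D=z+\alpha_0\mathbb E\frac{\phi\,(\theta\cdot x)^2}{1+\phi\mathsf s}$ and $b_l=\mathbb E\frac{y^l\,\theta\cdot x}{1+\phi\mathsf s}$. Then
$$\theta^\top G\theta\to\frac1D,\qquad \theta^\top Gv_l\to\frac{b_l}D,\qquad v_l^\top Gv_{l'}\to\frac{b_lb_{l'}}D+\frac{\mathsf s}{\alpha_0}\mathbb E\frac{y^{l+l'}}{1+\phi\mathsf s}. \tag{5}$$

The proof is in Appendix A.

The limits (5) define a bounded nonnegative operator on a Hilbert space generated by three vectors. We keep the names $S,\theta,v_1,v_3$ for these limiting objects. Let $\mathcal H$ be the direct sum of this space with $\mathbb R$, so that (4) defines $\Sigma_q$ on $\mathcal H$. Let $\Theta_1,\Theta_2$ be the Gram–Schmidt basis of $(\theta,v)$, and let $\Theta_3$ be the unit vector of the summand $\mathbb R$. We write $\Theta=(\Theta_1,\Theta_2,\Theta_3)$ and $\Pi=I-\Theta\Theta^*$, both at finite $d$ and in the limit.

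### 3.2 Conditional Gaussian equivalence

For an input $x$, put $\omega=(\Theta_1\cdot x,\Theta_2\cdot x)\sim N(0,I_2)$ and $\kappa=\gamma\omega_1+\sqrt{1-\gamma^2}\,\omega_2$, so that $y=\sigma_\star(\omega_1,\xi_0)$. With $\sigma$ and its derivatives evaluated at $r_q\kappa+\sqrt{c_q}\,\xi$, define the functions of $\kappa$
$$\mu_0^q=\mathbb E_\xi\sigma,\qquad \mu_1^q=\frac{\mathbb E_\xi\sigma'}{\sqrt\beta},\qquad \mu_2^q=\Big(\frac{\mathrm{Var}_\xi\,\sigma}{\beta}-c_q(\mu_1^q)^2\Big)^{1/2},\qquad \mu_3^q=\frac{\mathbb E_\xi\sigma''}{2\sqrt\beta}. \tag{6}$$
Since $\sigma$ is not affine, $\mu_2^q>0$. We regard $\mu_0,\mu_1$ as vectors in $\mathbb R^k$ and set $\chi^q=(\mu_1^q\omega_1,\mu_1^q\omega_2,\mu_3^q)$.

Every readout has the form $a^m+a$, with $a\in\mathcal C$, $m\in\mathbb R^k$ and $a_i^m=m_q\sqrt p/p_q$. For fixed $m$ we consider problems of the form
$$\min_{a\in\mathcal C}\ \sum_\mu\ell\big(y_\mu,o_\mu+(Ba)_\mu\big)+\sum_ig_q(a_i). \tag{7}$$
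The *network model* has $B=\sigma(XW^{1\top})/\sqrt p$ and $o=Ba^m$. The *Gaussian model* has
$$o_\mu=m\cdot\mu_0(\kappa_\mu),\qquad B_{\mu i}=\frac1{\sqrt d}\Big[\mu_1^q(\kappa_\mu)\,w_i\cdot x_\mu+\mu_2^q(\kappa_\mu)\,\xi_{\mu i}+\mu_3^q(\kappa_\mu)\frac{\delta_i}{\sqrt d}\Big]. \tag{8}$$
Here the $\xi_{\mu i}$ are independent standard Gaussians, and the vectors $(\sqrt d\,w_i,\delta_i)\sim N(0,\Sigma_q)$ are independent given the first batch. A test point in this model is an additional independent row.

**Theorem 3.2 (Conditional Gaussian equivalence).** Let $\ell$ be smooth and fix $m$. The minimum values of (7) in the two models differ by $o(d)$. The statistics (3) of their minimizers differ by $o(1)$.

The proof is in Appendix B.

### 3.3 Exact asymptotics of the readout

Let $\ell$ be smooth. The unknowns are $m\in\mathbb R^k$, vectors $M_q,\hat M_q\in\mathbb R^3$, positive semidefinite $k\times k$ matrices $Q,\hat Q,V,\hat V$, and nonnegative numbers $s_q,\hat s_q,U_q,\hat U_q$ with $U_q\le\beta_q/\lambda$.

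**One sample.** With $\xi$ independent of $(\omega,\xi_0)$, set
$$\mathsf f_{\rm te}=m\cdot\mu_0+\sum_qM_q\cdot\chi^q+\Big(\mu_1^\top Q\mu_1+\sum_q(\mu_2^q)^2s_q\Big)^{1/2}\xi,\qquad V(\kappa)=\mu_1^\top V\mu_1+\sum_q(\mu_2^q)^2U_q.$$
Let $\mathsf f_{\rm tr}$ solve $\mathsf f_{\rm tr}+V(\kappa)\ell'(y,\mathsf f_{\rm tr})=\mathsf f_{\rm te}$. With $\ell',\ell''$ evaluated at $(y,\mathsf f_{\rm tr})$, put $\mathsf e=\ell'$ and $\mathsf e'=\ell''/(1+V(\kappa)\ell'')$. The equations are
$$\hat M_q=\alpha\mathbb E[\mathsf e\chi^q],\qquad \hat Q=\alpha\mathbb E[\mathsf e^2\mu_1\mu_1^\top],\qquad \hat V=\alpha\mathbb E[\mathsf e'\mu_1\mu_1^\top]. \tag{9}$$

**One neuron.** Let $\mathsf a_q=\operatorname{argmin}_a\{g_q(a)+\hat U_qa^2/2-\sqrt{\hat s_q}\,\xi a\}$. The equations are
$$s_q=\beta_q\mathbb E\,\mathsf a_q^2,\qquad U_q\sqrt{\hat s_q}=\beta_q\mathbb E[\xi\,\mathsf a_q]. \tag{10}$$

**Coupling.** Define the $k\times k$ matrix functions of $\varrho$
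$$\Lambda=\mathrm{diag}(1+u_q^2\varrho),\qquad K=\mathrm{diag}(U)\Lambda,\qquad E=\mathrm{diag}(s)\Lambda,\qquad R=(I+K\hat V)^{-1}.$$
Let $z_q,t_q\in\mathcal H$ solve the linear system
$$z_q=-U_q\Sigma_qt_q,\qquad t_q=\Theta\hat M_q+\sum_{q'}\hat V_{qq'}\Pi z_{q'}.$$
It has a unique solution, because a product of two nonnegative operators has nonnegative spectrum. The equations are
$$\begin{aligned}
&M_q=\Theta^*z_q,\qquad V=\int RK\,d\nu,\qquad Q=\int R(E+K\hat QK)R^\top d\nu+\big(\langle z_q,\Pi z_{q'}\rangle\big)_{q,q'},\\
&\hat U_q=\alpha\mathbb E[\mathsf e'(\mu_2^q)^2]+\int(\Lambda\hat VR)_{qq}\,d\nu,\\
&\hat s_q=\alpha\mathbb E[\mathsf e^2(\mu_2^q)^2]+\int\big(\Lambda R^\top(\hat Q+\hat VE\hat V)R\big)_{qq}d\nu+\langle t_q,\Sigma_qt_q\rangle.
\end{aligned} \tag{11}$$
Finally, $m$ is fixed by
$$\mathbb E[\mathsf e\,\mu_0]=0. \tag{12}$$

The operators $\Sigma_q$ and $\Pi$ are finite-rank perturbations of functions of $S$. By the Woodbury identity, the inner products in (11) therefore reduce to one-dimensional integrals against the measures whose Stieltjes transforms are (5).

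**Theorem 3.3 (Exact asymptotics).**

(a) Let $\ell$ be smooth. The system (9)–(12) has a solution, and all solutions have the same $m,M,Q,s$. For any solution and any regular $F$, the network trained by (1)–(2) satisfies
$$T_{\rm te}\to\mathbb EF(y,\mathsf f_{\rm te}),\qquad T_{\rm tr}\to\mathbb EF(y,\mathsf f_{\rm tr}),\qquad T_q\to\mathbb EF(\mathsf a_q).$$

(b) Let $\ell$ be regular but not necessarily smooth. The three right-hand sides computed for $\ell_\varepsilon$ converge as $\varepsilon\downarrow0$, and $T_{\rm te},T_{\rm tr},T_q$ converge to these limits.

The proof is in Appendix C. The penalty need not be differentiable in either part.

## 4 Discussion of Main Results

### 4.1 The network and the spiked random features model

The proof also covers the sRF of [2] with $|\gamma|<1$. There the bulk rows are uniform on a sphere of radius $\sqrt c$ and $\delta=0$, so the arguments about the first batch are not needed. One obtains (9)–(12) with $\Lambda=cI$ and $\Sigma_q=cI\oplus0$. This gives a rigorous solution of the convex-loss problem that [2] treats by replicas.

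The network differs from the sRF through the anisotropy $S$ and the row-norm fluctuations $\delta_i/\sqrt d$. These fluctuations are small, but the readout can correlate with them, and $\mu_3^q$ then enters the predictor at order one.

### 4.2 What can a convex readout learn?

Given $\omega$, the limiting test prediction is Gaussian, whatever the loss and penalty. For convex regular $F$, Jensen's inequality gives
$$\lim T_{\rm te}\ \ge\ \inf_{m,M}\ \mathbb EF\Big(y,\ m\cdot\mu_0+\sum_qM_q\cdot\chi^q\Big).$$
So no choice of loss or penalty improves on the best predictor in a fixed space of dimension at most $4k$.

For labels $y=\pm1$ and a smooth loss such as the logistic loss, $s\ne0$ by Section C.4. Hence $\mathsf f_{\rm te}$ has no atoms, and the classification error converges to $\mathbb P(y\,\mathsf f_{\rm te}<0)$.

### 4.3 Sparse readouts have a cost

For the elastic net, $\mathsf a_q$ is a soft-thresholded Gaussian, so the limiting law of the weights has an atom at zero. Under the square loss this always costs accuracy.

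**Corollary 4.1.** Let $\ell=(y-f)^2/2$, and take a solution of (9)–(12) for the penalties $g_q$. Put $\lambda_q=\beta_q/U_q-\hat U_q$. Then $\lambda_q\ge\lambda$, and replacing each $g_q$ by $\lambda_qa^2/2$ lowers the limiting mean squared test error by at least
$$\sum_q\mathbb E[(\mu_2^q)^2]\,\big(s_q-U_q^2\hat s_q/\beta_q\big).$$
This quantity is positive unless every $g_q$ is quadratic. For $k=1$, the comparison is with ordinary ridge regression.

The proof is in Appendix D.

## Conclusion

We have determined the limiting behaviour of convex readouts of a network trained by one maximal gradient step, with all sizes proportional to the dimension. Our argument uses strong convexity of the penalty, so it does not cover the pure Lasso or hard-margin classifiers. It also assumes a bounded, smooth, odd activation, finitely many initial readout values and finite $\alpha_0$. In particular, it complements the superlinear-batch result of [4] and does not contain it.

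## Appendix A. Proof of Proposition 3.1

**Conventions.** Constants $C$ do not depend on $d$. We write $Y\prec Z$, or $Y=O_\prec(Z)$, if for every $D$ there is $C$ with $\mathbb P(|Y|>Z\log^Cd)\le d^{-D}$ for large $d$, uniformly in all indices. Bounds such as $\|X_0\|,\|X\|\le C\sqrt d$ are understood to hold outside events of probability smaller than any power of $d$.

We write $w^0=\zeta/\|\zeta\|$ with $\zeta$ standard Gaussian. We modify this map on $\{\|\zeta\|\le\sqrt d/2\}$ so that it is odd and smooth, takes values in the unit ball, and has first and second derivatives of norms $O(d^{-1/2})$ and $O(d^{-1})$. This affects an event of exponentially small probability. In this appendix, $x_j,y_j$ denote the first batch.

### A.1 Hadamard squares

**Lemma A.1.** Let $w_1,\dots,w_N\in\mathbb R^d$, $N\le Cd$, be independent. Suppose each is a $C/\sqrt d$-Lipschitz function of a standard Gaussian vector, with $\|\mathbb Ew_i\|\le C/\sqrt d$. Put $H_{ii'}=(w_i\cdot w_{i'})^2\mathbf 1_{i\ne i'}$.

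- If the law of $w_i$ depends only on its group, then $\|PHP\|\to0$.
- If $w_i\sim N(0,I/d)$, then $\|H-\mathbf 1\mathbf 1^\top/d\|\to0$.

*Proof.* Let $C_i=\mathbb Ew_iw_i^\top$, $T_i=w_iw_i^\top-C_i$ and $G_{ii'}=\langle T_i,T_{i'}\rangle\mathbf 1_{i\ne i'}$. The Poincaré inequality gives $\|C_i\|\le C/d$, and then $\mathrm{Var}(w_i^\top Aw_i)\le C\|A\|_F^2/d^2$. So the covariance operator of $T_i$ has norm $O(d^{-2})$ and trace $O(1)$. Gaussian concentration gives $\mathbb EG_{ii'}^4\le Cd^{-4}$.

In $\mathbb E\operatorname{tr}G^4$, the terms with at most three distinct indices contribute $O(1/d)$ in total. A term with four distinct indices is the trace of a product of four covariance operators, hence $O(d^{-6})$. Thus $\|G\|\to0$.

Up to a diagonal of size $O_\prec(1/d)$, the entries of $H-G$ are
$$\langle T_i,C_{i'}\rangle+\langle C_i,T_{i'}\rangle+\langle C_i,C_{i'}\rangle.$$
In the first case, $P$ annihilates each of these terms on one side. In the second, the first two terms are $O_\prec(d^{-3/2})$ and the third is $1/d$. ∎

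We use the lemma together with Mehler's expansion. For jointly Gaussian $Z,\bar Z$ with variances of order one and covariance $\rho$,
$$\mathrm{Cov}(\varphi(Z),\bar\varphi(\bar Z))=\rho\,\mathbb E\varphi'(Z)\,\mathbb E\bar\varphi'(\bar Z)+\tfrac12\rho^2\,\mathbb E\varphi''(Z)\,\mathbb E\bar\varphi''(\bar Z)+O(|\rho|^3). \tag{13}$$
A matrix of size $O(d)$ with entries $O_\prec(d^{-3/2})$ has norm $O_\prec(d^{-1/2})$, so the remainder will always be negligible.

### A.2 One neuron

Let $h=X_0w^0$, $t_j=y_j\psi(h_j)$ and $\Delta=X_0^\top t/n_0$. Define
$$\tilde w=w^0+u_q\Delta,\qquad \delta=\sqrt d\,\big(2u_q\,w^0\cdot\Delta+u_q^2\|\Delta\|^2+1-c_q\big).$$
On the sphere, $\delta=\sqrt d(\|\tilde w\|^2-c_q)$.

**Lemma A.2.** Given the first batch, $\zeta\mapsto(\sqrt d\,\tilde w,\delta)$ is $C$-Lipschitz and $\|\mathbb E_\zeta\tilde w\|\le C/\sqrt d$. Uniformly over bounded $(b,b')\in\mathbb R^d\times\mathbb R$,
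$$\mathbb E_\zeta\big\|\nabla_\zeta^2(\sqrt d\,b\cdot\tilde w+b'\delta)\big\|^2\le C\|X_0b\|_\infty^2/d+o(1). \tag{14}$$

*Proof.* As functions of $w^0$, both $\Delta$ and its Jacobian $X_0^\top\mathrm{diag}(y_j\psi'(h_j))X_0/n_0$ are bounded. This gives the Lipschitz bound.

Since $\mathbb E\psi(\xi)=0$, we have $|\mathbb E_\zeta\psi(h_j)|\le C(|\|x_j\|^2/d-1|+1/d)$. Hence $\|\mathbb E_\zeta\psi(h)\|\le C$ and $\|\mathbb E_\zeta\Delta\|\le C/\sqrt d$. Gaussian concentration now gives $\|X_0w^0\|_\infty+\|X_0\Delta\|_\infty\prec1$.

The Hessian of $b\cdot\Delta$ in $w^0$ is $X_0^\top\mathrm{diag}(y_j\psi''(h_j)\,x_j\cdot b)X_0/n_0$, of norm at most $C\|X_0b\|_\infty$. The Hessians of $w^0\cdot\Delta$ and $\|\Delta\|^2$ consist of bounded terms and of this matrix at $b=w^0$ or $b=\Delta$. The chain rule gives (14). ∎

### A.3 The covariance

Up to a constant, $\delta=2u_q\mathsf A+u_q^2(\mathsf B+\mathsf O)$, where
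$$\mathsf A=\frac{\sqrt d}{n_0}\sum_jy_jh_j\psi(h_j),\qquad \mathsf B=\frac{\sqrt d}{n_0^2}\sum_jy_j^2\|x_j\|^2\psi(h_j)^2,\qquad \mathsf O=\frac{\sqrt d}{n_0^2}\sum_{j\ne j'}t_jt_{j'}\,x_j\cdot x_{j'}.$$

**Linear statistics.** Let $\varphi,\bar\varphi$ be among $\psi$, $\psi^2$ and $h\mapsto h\psi(h)$, and put $\varphi_l=\mathbb E\varphi^{(l)}(\xi)$. Set $h^G=X_0\zeta/\sqrt d$ and $\epsilon=\|\zeta\|^2/d-1$, so that $h=h^G(1-\epsilon/2+O_\prec(1/d))$.

For a unit vector $b$, the Poincaré inequality shows that $\sum_jb_jh_j^G\varphi'(h_j^G)-\varphi_2\,b\cdot\mathbf 1$ has $L^2(\zeta)$ norm $O_\prec(1)$. Taylor expansion then gives, in $L^2(\zeta)$ and uniformly in $b$,
$$b\cdot\varphi(h)=b\cdot\big(\varphi(h^G)-\tfrac12\varphi_2\epsilon\mathbf 1\big)+o(1).$$

Now apply (13) and Lemma A.1, using $\mathrm{Var}\,\epsilon=2/d$ and $\mathrm{Cov}(\varphi(h_j^G),\epsilon)=\varphi_2/d+O_\prec(d^{-3/2})$. The coefficient of $\varphi_2\bar\varphi_2\mathbf 1\mathbf 1^\top/d$ is $\frac12-\frac12-\frac12+\frac12=0$. In operator norm, therefore,
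$$\mathrm{Cov}_\zeta(\varphi(h),\bar\varphi(h))=\varphi_1\bar\varphi_1\frac{X_0X_0^\top}d+\big(\mathrm{Cov}(\varphi(\xi),\bar\varphi(\xi))-\varphi_1\bar\varphi_1\big)I+o(1),$$
$$\mathrm{Cov}_\zeta(\sqrt d\,w^0,\varphi(h))=\varphi_1X_0^\top/\sqrt d+o(1).$$

Here $\varphi_1=0$ for $\psi$ and $\psi^2$, and $\varphi_1=h_3$ for $h\psi(h)$. Up to $o(1)$ we obtain
$$\mathrm{Cov}(\sqrt d\Delta)=S,\qquad \mathrm{Cov}(\sqrt d\,w^0,\mathsf A)=h_3v,\qquad \mathrm{Cov}(\sqrt d\Delta,\mathsf B)=\frac{\mathbb E\psi^3}{\alpha_0^2}v_3,$$
$$\mathrm{Var}\,\mathsf A=h_3^2\|v\|^2+\frac{\mathbb Ey^2}{\alpha_0}\big(\mathbb E[\xi^2\psi^2]-h_3^2\big),\qquad \mathrm{Var}\,\mathsf B=\frac{\mathbb Ey^4\,\mathrm{Var}(\psi^2)}{\alpha_0^3}.$$
The quantities $w^0,\mathsf A$ are odd in $\zeta$, so they are uncorrelated with the even quantities $\Delta,\mathsf B,\mathsf O$.

Given the labels, the part of $v$ orthogonal to $\theta$ is Gaussian. Hence $\theta\cdot v-h_\star$ and $\|v\|-\bar v$ are $O_\prec(d^{-1/2})$.

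**The term $\mathsf O$.** Take an independent copy $\bar w^0$ and mark the associated quantities with a bar. Let $\mathcal F$ be generated by $w^0,\bar w^0$, the labels, and the projections $x_j^\parallel$ of the $x_j$ on $\mathrm{span}(\theta,w^0,\bar w^0)$.

These three vectors have overlaps $O_\prec(d^{-1/2})$, and $\psi$ is even and centered. By Bernstein's inequality, $\|t\|^2/n_0\to\tau^2\mathbb Ey^2$, and for $\varphi\in\{\psi,\psi^2-\tau^2\}$,
$$\Big\|\sum_jt_jx_j^\parallel\Big\|+|t\cdot\bar t|+|\varphi(h)\cdot\varphi(\bar h)|\prec\sqrt d.$$
So the $x_j^\parallel$ contribute $O_\prec(d^{-1/2})$ to $\mathsf O$.

Given $\mathcal F$, the other $d-3$ coordinates contribute independent centered terms, each of size $O(d^{-1/2})$ in every $L^r$. The conditional covariance of the two resulting sums is
$$2d(d-3)n_0^{-4}\Big[(t\cdot\bar t)^2-\sum_jt_j^2\bar t_j^2\Big],$$
and the variance is given by the same formula with $\bar t=t$. Thus $\mathbb E[\mathsf O\bar{\mathsf O}\mid\mathcal F]\prec1/d$. Moreover $(\mathsf O,\bar{\mathsf O})$ converges, with all moments, to two independent centered Gaussians of variance $\varsigma^2=2\tau^4(\mathbb Ey^2)^2/\alpha_0^2$.

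Since $\mathbb E(\mathbb E_\zeta\mathsf O^l)^2=\mathbb E[\mathsf O^l\bar{\mathsf O}^l]$ for $l=1,2$, we get $\mathbb E_\zeta\mathsf O\to0$ and $\mathbb E_\zeta\mathsf O^2\to\varsigma^2$. In the same way,
$$\mathbb E\big\|\mathbb E_\zeta[\mathsf O\varphi(h)]\big\|^2=\mathbb E\big[\mathbb E[\mathsf O\bar{\mathsf O}\mid\mathcal F]\ \varphi(h)\cdot\varphi(\bar h)\big]\to0.$$
As $\|\mathbb E_\zeta\varphi(h)\|\le C$, the term $\mathsf O$ is asymptotically uncorrelated with $\sqrt d\Delta$ and $\mathsf B$.

Collecting terms gives the covariance (4). Bernstein's inequality, applied to $\mathsf A$, $\mathsf B$ and $\mathsf O$, also gives $\delta\prec1$.

### A.4 The whole layer

Given the first batch, $\sqrt d\,\tilde W$ and $\Psi=(\psi(w_i^0\cdot x_j))_{i,j}$ have independent sub-Gaussian rows with bounded means. A net argument and Lemma A.2 give, for $i\neq i'$,
$$\|\tilde W\|\le C,\qquad \|\Psi\|+\|\delta-\mathbb E_\zeta\delta\|\le C\sqrt d,\qquad |\tilde w_i\cdot\tilde w_{i'}|+|\tilde w_i\cdot\theta|+|\tilde w_i\cdot v|\prec d^{-1/2}. \tag{15}$$

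Let $f^{\rm in}_j=f_{W^0,a^0}(x_j)$. This is an average of $p$ independent bounded centered terms, so $\|f^{\rm in}\|_\infty\prec d^{-1/2}$. By (1), $w_i^1=w_i+u_qh_1\hat v$ with
$$\hat v=v-X_0^\top f^{\rm in}/n_0,\qquad W=\tilde W-\mathrm{diag}(u)\,\Psi\,\mathrm{diag}(f^{\rm in})X_0/n_0,$$
where $\mathrm{diag}(u)$ has entries $u_q$ on $I_q$. Hence
$$\|\hat v-v\|+\|W-\tilde W\|\prec d^{-1/2},\qquad \delta_i'\prec1. \tag{16}$$

It remains to compare $\delta'$ with $\delta$. Let $\Gamma_i=\psi(X_0w_i^0)\odot X_0\tilde w_i/n_0$. Then
$$\delta_i'-\delta_i=-2u_q\sqrt d\,f^{\rm in}\cdot\Gamma_i+O_\prec(d^{-1/2}).$$
The projection $P$ removes the contribution of $\mathbb E_\zeta\Gamma_i$. We have $\|\Gamma_i\|\le C/\sqrt d$, and the Jacobian of $\Gamma_i$ in $\zeta_i$ has norm $O_\prec(1/d)$. Deleting neuron $i$ changes $f^{\rm in}$ by $O(d^{-1/2})$ in norm and makes it independent of $\zeta_i$. The Poincaré inequality then shows that $\sqrt d\,f^{\rm in}\cdot(\Gamma_i-\mathbb E_\zeta\Gamma_i)\to0$ in $L^2$. This proves (a).

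### A.5 Spectral limits

The equation for $\nu$ is the Marchenko–Pastur equation for a weighted sample covariance matrix [19], and a finite-rank change does not affect it.

Write $X_0=\mathsf k\theta^\top+\sqrt d\,X_\perp$ with $X_\perp\theta=0$, and put
$$\Phi=(\tau d/n_0)^2\mathrm{diag}(y)^2,\qquad N=X_\perp(X_\perp^\top\Phi X_\perp+z)^{-1}X_\perp^\top.$$
Condition on $(\mathsf k,y)$. By the sign symmetry of the rows of $X_\perp$, the matrix $\mathbb EN$ is diagonal. By the Sherman–Morrison formula its entries are $\mathsf s/(1+\Phi_{jj}\mathsf s)+o(1)$. By the Poincaré inequality, $b^\top Nb'/d$ has variance $O(1/d)$ when $\|b\|,\|b'\|\le C\sqrt d$.

The Schur complement formula along $\theta$ gives
$$(\theta^\top G\theta)^{-1}=z+\mathsf k^\top(\Phi-\Phi N\Phi)\mathsf k/d\to D.$$
With $\tilde b_l=\mathsf k^\top(I-\Phi N)y^l/n_0\to b_l$, it also gives
$$\theta^\top Gv_l=\tilde b_l\,\theta^\top G\theta,\qquad v_l^\top Gv_{l'}=\tilde b_l\tilde b_{l'}\,\theta^\top G\theta+\frac d{n_0^2}(y^l)^\top Ny^{l'}.$$
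This proves (5). ∎

## Appendix B. Proof of Theorem 3.2

We compare minimum values in a slightly larger class of problems. The number of samples may be any $O(d)$, and the smooth nonnegative convex loss $\ell_\mu$ may depend on $\mu$, with uniform constants. The penalties are nonnegative but need not be even.

We pass through the *linearized model*, which is (8) with the pairs $(\tilde w_i,\delta_i)$ of Appendix A.

To couple the three models, draw independent standard Gaussians $\omega_\mu\in\mathbb R^2$ and $x_\mu'\in\mathbb R^d$. In the linearized and Gaussian models, $x_\mu$ has coordinates $\omega_\mu$ along $(\Theta_1,\Theta_2)$ and agrees with $x_\mu'$ on the orthogonal complement. In the network model we use instead the Gram–Schmidt basis $\hat\Theta$ of $(\theta,\hat v)$, with complementary projection $\hat\Pi$. The labels are the same in all three.

### B.1 Stability and delocalization

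Let $a$ minimize (7) and put $e_\mu=\ell_\mu'(o_\mu+(Ba)_\mu)$. In all three models $\|o\|_\infty\le C$. Comparing with $a=0$ and using $\ell_\mu'^2\le C\ell_\mu$ gives $\|a\|+\|e\|\le C\sqrt d$.

**Lemma B.1.** For two instances $(o,B)$ and $(o',B')$,
$$\|a-a'\|+\|e-e'\|\le C\big(\|o-o'\|+\|(B-B')a'\|+\|(B-B')^\top e'\|\big).$$
If $\|(B-B')P\|\to0$ and $\|o-o'\|=o(\sqrt d)$, the minimum values differ by $o(d)$. This remains true under an additional convex constraint that allows $a=0$.

*Proof.* Strong convexity gives
$$\lambda\|a-a'\|^2\le-\langle a-a',B^\top e-B'^\top e'\rangle.$$
Since $\ell_\mu'$ is nondecreasing and Lipschitz,
$$C^{-1}\|e-e'\|^2\le\langle e-e',o-o'+Ba-B'a'\rangle.$$
On adding, the terms $\langle e-e',B(a-a')\rangle$ cancel, which proves the first claim. For the second, insert each minimizer in the other objective and use $\sum_\mu\ell_\mu'^2\le Cd$. ∎

**Lemma B.2.** In the network and linearized models, $\|a\|_\infty\le\log d$ with probability tending to one.

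*Proof.* Condition on both batches. We claim that $B$ is $C/\sqrt d$-Lipschitz, in operator norm, as a function of the Gaussian variables $(\zeta_i,\xi_{\cdot i})_{i\le p}$.

For the linearized model this follows from Lemma A.2. For the network, $f^{\rm in}$ has bounded entries and is $C$-Lipschitz in $W^0$ for the Frobenius norm. By (1), $W^1$ is then $C$-Lipschitz in $W^0$, and the claim follows.

By Lemma B.1, each $a_i$ is $C$-Lipschitz in these variables. The neurons of a group are exchangeable and $a\in\mathcal C$, so $a_i$ has conditional mean zero. Gaussian concentration and a union bound finish the proof. ∎

### B.2 A replacement lemma

**Lemma B.3.** For $j\le N$, let $z_j=Y_j(\zeta_j)$, where the $\zeta_j$ are independent standard Gaussian vectors and the $Y_j$ are smooth and $C$-Lipschitz. Let $z_j'$ be independent Gaussian vectors with the same means and with covariances $\Sigma_j'$ of norm at most $C$. On a compact convex set $\mathcal A$ of dimension at most $CN$, let
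$$H(a,z)=H_0(a)+\sum_jF_j\big(o_j(a)+b_j(a)\cdot z_j\big).$$
Suppose the following.

1. $H_0$ is convex with $|H_0|\le CN$. The maps $o_j,b_j$ are affine with $\|b_j\|\le C$. Each $F_j\ge0$ is convex with $C$-Lipschitz derivative.
2. The numbers $L_j=\sup_aF_j(o_j(a)+b_j(a)\cdot\mathbb Ez_j)$ satisfy $\sum_jL_j^2\le CN$.
3. Uniformly in $j,a,a'$, we have $\mathbb E\|\nabla^2(b_j(a)\cdot Y_j)\|^2\to0$ and $b_j(a)^\top(\mathrm{Cov}\,z_j-\Sigma_j')b_j(a')\to0$.

Then $\min_{\mathcal A}H(\cdot,z)-\min_{\mathcal A}H(\cdot,z')=o(N)$ in probability, under any coupling.

*Proof.* After mollifying, we may assume that the $F_j$ are smooth. Let $\pi$ be uniform on $\mathcal A$ and put $\Phi=-T^{-1}\log\int e^{-TH}d\pi$. Shrinking $\mathcal A$ by a factor $\varepsilon$ towards a minimizer, and using convexity and Jensen's inequality,
$$0\le\Phi-\min H\le\varepsilon\Big(\int H\,d\pi-\min H\Big)+\frac{CN}T\log\frac1\varepsilon.$$
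The bracket has expectation $O(N)$. It therefore suffices to treat $\Phi$ at fixed $T$.

With $\zeta'$ an independent copy of $\zeta_j$, define the Stein kernel
$$\mathsf T_j=\int_0^1\mathbb E_{\zeta'}\big[DY_j(t\zeta_j+\sqrt{1-t^2}\,\zeta')\big]\,DY_j(\zeta_j)^\top dt.$$
It is bounded, and $\mathbb E\mathsf T_j=\mathrm{Cov}\,z_j$. By the Poincaré inequality and hypothesis 3,
$$D_j(a,a'):=b_j(a)^\top(\mathsf T_j-\Sigma_j')b_j(a')\to0\quad\text{in }L^2,\text{ uniformly in }j,a,a'.$$

Take $z'$ independent of $z$ and interpolate by $z(t)=\mathbb Ez+\sqrt t(z-\mathbb Ez)+\sqrt{1-t}(z'-\mathbb Ez)$. Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\Phi=\frac12\sum_j\mathbb E\Big\langle(F_j''-TF_j'^2)(a)\,D_j(a,a)+TF_j'(a)F_j'(a')\,D_j(a,a')\Big\rangle,$$
where $a,a'$ are independent samples from the Gibbs measure.

Let $\langle\cdot\rangle_0$ be the Gibbs measure without term $j$. It is independent of $(\zeta_j,z_j')$. Put $A_j=\langle F_j\rangle_0$, so that $\mathbb EA_j^2\le C(1+L_j^2)$. We use three facts:

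- The density of $\langle\cdot\rangle$ with respect to $\langle\cdot\rangle_0$ is at most $e^{T(A_j-F_j)}$, by Jensen's inequality.
- $\langle F_j\rangle\le A_j$, because this density is a decreasing function of $F_j$.
- $F_j'^2\le CF_j$.

On $\{A_j\le K\}$, term $j$ is at most $Ce^{2TK}\langle|D_j(a,a)|+|D_j(a,a')|\rangle_0$. Its expectation tends to zero by Fubini's theorem. On $\{A_j>K\}$ it is at most $C(1+A_j)$, which contributes at most $C(1+L_j^2)/K$. Letting $N\to\infty$ and then $K\to\infty$ gives $\mathbb E\Phi(z)-\mathbb E\Phi(z')=o(N)$.

Finally, the Poincaré inequality gives $\mathrm{Var}\,\Phi\le C\sum_j\mathbb E\langle F_j'^2\rangle\le CN$ at both endpoints. ∎

### B.3 Replacing the samples

Condition on the first batch, on $W^0$ and on the $(\omega_\mu,y_\mu)$. The feature vector
$$z_\mu=\sigma(W^1\hat\Theta\omega_\mu+W\hat\Pi x_\mu')$$
is then $C$-Lipschitz in $x_\mu'$, because $\hat\Pi\hat v=0$.

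**Mean.** We expand in the mean and the variance of the preactivation, using (15) and (16). This gives
$$\mathbb Ez_{\mu i}=\mu_0^q(\kappa_\mu)+\iota_{\mu q}+\sqrt\beta\Big[\mu_1^q(\kappa_\mu)\,w_i\cdot\hat\Theta\omega_\mu+\mu_3^q(\kappa_\mu)\frac{\delta_i'}{\sqrt d}\Big]+O_\prec(1/d). \tag{17}$$
The term $\iota_{\mu q}\prec d^{-1/2}$ comes from $\hat v\cdot x_\mu-\bar v\kappa_\mu$ and is constant within each group.

**Covariance.** Let $D_l=\mathrm{diag}(\mu_l^q(\kappa_\mu))_{i\le p}$ and
$$\Sigma_\mu'=\beta\big(D_1W\hat\Pi W^\top D_1+D_2^2\big).$$
By (13), $\mathrm{Cov}\,z_\mu-\Sigma_\mu'=2\beta D_3H'D_3+O_\prec(d^{-1/2})$ in operator norm, where $H'$ is the off-diagonal entrywise square of $W\hat\Pi W^\top$.

The matrices $W\hat\Pi W^\top$ and $\tilde W\tilde W^\top$ differ by $O_\prec(1)$ in Frobenius norm, and their off-diagonal entries are $O_\prec(d^{-1/2})$. So $H'$ is within $O_\prec(d^{-1/2})$ of the matrix $H$ that Lemma A.1 associates with $\tilde W$. Since $D_3$ commutes with $P$,
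$$\max_\mu\|P(\mathrm{Cov}\,z_\mu-\Sigma_\mu')P\|\to0.$$

**Replacement.** Apply Lemma B.3 with
$$\mathcal A=\{a\in\mathcal C:\|a\|\le C\sqrt d,\ \|a\|_\infty\le\log d\},\qquad b_\mu(a)=(a^m+a)/\sqrt p.$$
The Hessian in hypothesis 3 has norm at most $C\|b_\mu(a)\|_\infty\to0$. The covariance condition holds by the previous display and $\|a^m\|=O(1)$. By (17), $|b_\mu(a)\cdot\mathbb Ez_\mu|\le C(1+|\omega_\mu|)$, which gives hypothesis 2.

We may thus replace $z_\mu$ by $\mathbb Ez_\mu+\sqrt\beta(D_1W\hat\Pi x_\mu'+D_2\xi_\mu)$. By (16), (17) and $\|P(\delta'-\delta)\|=o(\sqrt d)$, the resulting instance is close to the linearized model in the sense of Lemma B.1. By Lemma B.2, the restriction to $\mathcal A$ changes neither the network minimum nor the linearized minimum. These two minima therefore differ by $o(d)$.

Expansion (17) and the sub-Gaussianity of $z_\mu-\mathbb Ez_\mu$ also give, for the network and all $a\in\mathcal C$,
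$$\|BP\|\le C,\qquad \|f_{W^1,a^m+a}\|_{L^4(x)}\le C\big(|m|+\|a\|/\sqrt d\big). \tag{18}$$
In the second bound, the event $|\omega|>\log d$ is negligible because $\sigma$ is bounded. Both bounds are immediate in the Gaussian model.

### B.4 Replacing the neurons

Up to an $o(1)$ change in $\vartheta_q$, which is harmless by Lemma B.1, the Gaussian rows can be realized as
$$w_i=\frac{\zeta_i}{\sqrt d}+\frac{u_q\tau}{n_0}X_0^\top(y^0\odot\zeta_i'),\qquad \delta_i=2u_qh_3\,\zeta_i\cdot v+\frac{u_q^2\,\mathbb E\psi^3}{\alpha_0^2\tau}\,\frac{\zeta_i'\cdot(y^0)^2}{\sqrt d}+\varsigma_q\zeta_i''.$$
Here $\zeta_i,\zeta_i',\zeta_i''$ are independent standard Gaussians, and the constant $\varsigma_q^2$ is the remaining variance. By Cauchy–Schwarz, $\varsigma_q^2\ge u_q^4\varsigma^2>0$. In particular, $\Sigma_q$ is positive definite with high probability.

Put $t_q(e)=X^\top(\mu_1^q\odot e)/\sqrt d$.

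**Lemma B.4.** In the linearized and Gaussian models, the optimal $e$ satisfies $\|X_0t_q(e)\|_\infty\prec\sqrt d$.

*Proof.* Delete sample $j$ of the first batch from the sums defining $v$, $w_i$ and $\delta_i$, and mark the new objects by $(j)$. The basis $\Theta$ and each $\delta_i$ change by $O_\prec(d^{-1/2})$. In the linearized model this uses $x_j^0\cdot\Delta^{(j)}\prec1$, which holds by independence. It follows that $\|X-X^{(j)}\|\prec1$.

The weight matrix changes by $y_j^0\,\mathrm{diag}(u)\,\psi_jx_j^{0\top}/n_0$. Here $\psi_j=\psi(W^0x_j^0)$ in the linearized model and $\psi_j=\tau(\zeta_{ij}')_i$ in the Gaussian model.

Given all the other variables, $x_j^0$ and $\psi_j$ are centered sub-Gaussian vectors. Hence
$$\sum_{i\in I_q}\psi_{ji}a_i^{(j)}\prec\sqrt d,\qquad x_j^0\cdot t_q(e^{(j)})\prec\sqrt d,$$
where the second bound also uses $\|X-X^{(j)}\|\prec1$. Therefore $(B-B^{(j)})a^{(j)}$ and $(B-B^{(j)})^\top e^{(j)}$ have norms $O_\prec(1)$. Lemma B.1 gives $\|e-e^{(j)}\|\prec1$, and so $x_j^0\cdot t_q(e)\prec\sqrt d$. ∎

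Now condition on the first batch and on $(X,y)$. Subtract from each $(\tilde w_i,\delta_i)$ its conditional mean. This does not change (7), since $a\in\mathcal C$, and afterwards $\|B\|\le C$.

By convex duality, the minimum of (7) is the negative of
$$\min_{e,\ b\in\mathbb R^k}\ H_0(e)+\sum_ig_q^*\big(-(B^\top e)_i-b_q\big),\qquad H_0(e)=\sum_\mu\big(\ell_\mu^*(e_\mu)-o_\mu e_\mu\big).$$
The conjugates $g_q^*$ are nonnegative, vanish at zero and have $1/\lambda$-Lipschitz derivatives. We have $H_0\ge-Cd$ everywhere, and $H_0\le0$ at the optimum. Averaging the relation $-b_q\in\partial g_q(a_i)+(B^\top e)_i$ over $I_q$ gives $|b_q|\le C$.

By Lemma B.4, the dual optimizers of both models therefore lie in
$$\mathcal A=\Big\{(e,b):H_0(e)\le0,\ \|e\|\le C\sqrt d,\ |b|\le C,\ \max_q\|X_0t_q(e)\|_\infty\le d^{3/4}\Big\}.$$
This set is compact and convex, and it does not depend on the neurons. Moreover,
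$$(B^\top e)_i=\big(\sqrt d\,w_i,\ \delta_i,\ \xi_{\cdot i}\big)\cdot\Big(\frac{t_q(e)}{\sqrt d},\ \frac{\mu_3^q\cdot e}d,\ \frac{\mu_2^q\odot e}{\sqrt d}\Big).$$
So Lemma B.3 applies, with the neurons as the independent vectors. Hypothesis 3 follows from (14) and Proposition 3.1(a). The linearized and Gaussian minima differ by $o(d)$, which proves the first claim of the theorem.

### B.5 From minimum values to statistics

Let $F$ be smooth, convex and nonnegative. Let $\mathcal T(a)$ be the sum of $F$ over the training predictions, or over $d$ additional held-out samples, or over the weights in $I_q$. In the last case, assume $F(0)=0$.

For $t>0$, adding $t\mathcal T$ to (7) gives a problem in our larger class. Call its minimum $\mathcal V(t)$, and let $a$ be the minimizer at $t=0$. By (18), $\|P\nabla\mathcal T(a)\|\le C\sqrt d$. Convexity of $\mathcal T$ and strong convexity of the objective then give
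$$t\mathcal T(a)-Ct^2d\le\mathcal V(t)-\mathcal V(0)\le t\mathcal T(a).$$
Letting $d\to\infty$ and then $t\downarrow0$ shows that $\mathcal T(a)/d$ agrees in the network and Gaussian models up to $o(1)$. The held-out average is within $o(1)$ of $T_{\rm te}$, by (18) and Chebyshev's inequality.

Every smooth $F$ is a difference of two functions of the above kind. For the weights this holds up to an affine function, whose average on $\mathcal C$ is constant. Every regular $F$ is a uniform limit of smooth functions. ∎

## Appendix C. Proof of Theorem 3.3

In C.1–C.3 the loss is smooth and $m$ is fixed. We study the Gaussian model without the constraint $a\in\mathcal C$.

### C.1 The limiting convex problem

Use the inner product $\langle x,x'\rangle=x\cdot x'/d$ on every coordinate space, and multiply $\theta,v_l,\Theta$ by $\sqrt d$. By rotation invariance, we may take $\theta$ to be a normalized Gaussian vector. Then (8) reads
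$$Ba=\sum_q\Big[\chi^q\cdot\Theta^*Z_q+\mu_1^q\,A\Pi Z_q+\mu_2^q\,A_q'a_q\Big],\qquad Z_q=\Sigma_q^{1/2}A_q^\top a_q. \tag{19}$$
The objects $S$ and $v_l$ are built from $X_0/\sqrt d=\mathsf k\langle\theta,\cdot\rangle+A_0(I-\theta\langle\theta,\cdot\rangle)$. The matrices $A,A_0,A_q,A_q'$ are independent with $N(0,1/d)$ entries.

**Realizations.** Attach a probability space to each index set: second-batch samples, first-batch samples, input coordinates, and each neuron group. Give the $L^2$ spaces the inner products $\alpha\mathbb E$, $\alpha_0\mathbb E$, $\mathbb E$ and $\beta_q\mathbb E$ respectively, and add a summand $\mathbb R$ to the input space.

The first three spaces carry the base variables $(\omega,\xi_0)$, $(\mathsf k,\xi_0)$ and $\theta$. For each matrix or transposed matrix $\mathsf M$, the target space also carries its own independent infinite family of standard Gaussians.

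A *realization* is a choice, for each $\mathsf M$, of a linear map $J_{\mathsf M}$ into the closed span of that family, with $\mathbb E[J_{\mathsf M}x\,J_{\mathsf M}x']=\langle x,x'\rangle$. In a realization we replace
$$\mathsf M\quad\text{by the bounded operator}\quad J_{\mathsf M}+J_{\mathsf M^\top}^*. \tag{20}$$

**The master theorem.** We use [15, Theorem 2.10], in the version for proportional dimensions of [15, Appendix F]. It concerns a fixed finite computation that starts from Gaussian vectors and uses independent Gaussian matrices, their transposes, and polynomially bounded coordinatewise maps.

The theorem states that empirical averages of polynomially bounded functions of the computed vectors converge almost surely to expectations of limiting variables. The variable attached to $\mathsf Mx$ is the sum of two terms. The first is Gaussian, with covariances $\langle x,x'\rangle$ and with independent families for different $\mathsf M$. The second is a linear combination of the earlier inputs of $\mathsf M^\top$, whose coefficients are the expected derivatives of $x$ in the corresponding Gaussians, multiplied by the relative dimension of $x$. By Gaussian integration by parts, this rule is exactly (20), in any realization.

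The conclusion extends to computations that use inner products as scalar coefficients, provided the coordinatewise maps are Lipschitz in the non-base variables. Indeed, replacing the scalars successively by their limits changes each vector by $o(1)$ in norm. This also covers the summand $\mathbb R$, since $\sqrt d$ times the last column of $A_q$ is a standard Gaussian vector. We may also use $\Sigma_q^{1/2}$, by uniform polynomial approximation.

It follows that the space $\mathcal H$ of Section 3.1 is a subspace of the input space. Let $N,N'$ be Gaussians on the input space from the families of $A^\top$ and the $A_q^\top$. Treating them as initial vectors gives, for continuous $\varphi$,
$$\langle N,\varphi(S)N'\rangle=\mathbb E[NN']\int\varphi\,d\nu,\qquad \varphi(S)N\perp\mathcal H. \tag{21}$$

**Convergence of the minimizer.** In a realization, let
$$\mathcal E(m)=\min_a\ \alpha\,\mathbb E\,\ell(y,m\cdot\mu_0+Ba)+\sum_q\beta_q\mathbb E\,g_q(a_q). \tag{22}$$
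For a small fixed $\eta>0$, the map
$$a\mapsto\mathrm{prox}_{\eta g}\big(a-\eta B^*\ell'(y,m\cdot\mu_0+Ba)\big)$$
is a contraction with factor $(1+\eta\lambda)^{-1}$, both at finite $d$ and in the realization. Its fixed point is the minimizer, and each iterate from zero is a computation of the above kind.

Consequently, the minimum value divided by $d$, the empirical laws of the weights and predictions, and the overlaps $\Theta^*Z_q$, $\langle Z_q,\Pi Z_{q'}\rangle$, $\|a_q\|^2$ all converge to those of (22). The empirical laws converge jointly with the base variables, and with second moments. In particular, these limits do not depend on the realization.

### C.2 Every solution gives the minimizer

Take a solution of (9)–(11). We construct a realization in which it gives the minimizer of (22).

**Sample space.** Choose $G\sim N(0,Q)$ in the family of $A$, and $G_q'\sim N(0,s_q)$ in the family of $A_q'$. Realize the noise in $\mathsf f_{\rm te}$ as $\mu_1\cdot G+\sum_q\mu_2^qG_q'$. This defines $\mathsf f_{\rm tr}$ and $\mathsf e$.

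**Input space.** Choose $\hat N\sim N(0,\hat Q)$ in the family of $A^\top$, and $N_q\sim N(0,s_q)$ in the family of $A_q^\top$. With $\Lambda,K,R$ evaluated at $S$, put
$$Z=z+R(\Lambda^{1/2}N-K\hat N),\qquad Y=t+R^\top(\hat N+\hat V\Lambda^{1/2}N).$$
By (21), the added terms are orthogonal to $\mathcal H$. On them, $\Pi$ acts as the identity and $\Sigma_q$ acts as $I+u_q^2S$. Therefore
$$Z_q=\Sigma_q^{1/2}N_q-U_q\Sigma_qY_q,\qquad Y_q=\Theta\hat M_q+\hat N_q+(\hat V\Pi Z)_q. \tag{23}$$
By (11) and (21),
$$\Theta^*Z_q=M_q,\qquad \langle Z_q,\Pi Z_{q'}\rangle=Q_{qq'},\qquad \|\Sigma_q^{1/2}Y_q\|^2+\|\mu_2^q\mathsf e\|^2=\hat s_q.$$

**Neuron spaces.** Choose $H_q$ in the family of $A_q$ and $H_q'$ in the family of $A_q'^\top$, with variances $\|\Sigma_q^{1/2}Y_q\|^2$ and $\|\mu_2^q\mathsf e\|^2$. Realize $-\sqrt{\hat s_q}\,\xi$ as $H_q+H_q'$. This defines $\mathsf a_q$.

**The maps.** Prescribe
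$$J_A\Pi Z_q=G_q,\qquad J_{A_q'}\mathsf a_q=G_q',\qquad J_{A_q}\Sigma_q^{1/2}Y_q=H_q,$$
$$J_{A^\top}(\mu_1^q\mathsf e)=\hat N_q,\qquad J_{A_q'^\top}(\mu_2^q\mathsf e)=H_q',\qquad J_{A_q^\top}\mathsf a_q=N_q.$$
The Gram matrices match, the spaces are separable and the Gaussian families are infinite. So these prescriptions extend to a realization. The maps for $A_0$ and $A_0^\top$ are fixed beforehand, so the construction is not circular.

Pair each vector with an arbitrary $J_{\mathsf M}x$, and use Gaussian integration by parts or (21). With (9)–(11), this gives
$$J_{A^\top}^*\Pi Z_q=-(V\mu_1)_q\,\mathsf e,\qquad J_{A_q'^\top}^*\mathsf a_q=-U_q\mu_2^q\mathsf e,\qquad J_{A_q}^*\mathsf a_q=-U_q\Sigma_q^{1/2}Y_q,$$
$$J_A^*(\mu_1^q\mathsf e)=(\hat V\Pi Z)_q,\qquad J_{A_q^\top}^*\Sigma_q^{1/2}Y_q+J_{A_q'}^*(\mu_2^q\mathsf e)=\hat U_q\mathsf a_q.$$

Substituting in (20) and using (23), we find
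$$\Sigma_q^{1/2}A_q^\top\mathsf a_q=Z_q,\qquad \Theta\langle\chi^q,\mathsf e\rangle+\Pi A^\top(\mu_1^q\mathsf e)=Y_q.$$
By (19), it follows that
$$m\cdot\mu_0+B\mathsf a=\mathsf f_{\rm te}-V(\kappa)\mathsf e=\mathsf f_{\rm tr},\qquad (B^*\mathsf e)_q=H_q+H_q'+\hat U_q\mathsf a_q\in-\partial g_q(\mathsf a_q).$$
These are the optimality conditions of (22).

By C.1, the numbers $M,Q,s$ are the limits of the overlaps, and $\mathsf f_{\rm tr}$ and $\mathsf a_q$ give the limiting laws. Given its $\omega$, a fresh row of (8) produces a Gaussian prediction whose mean and variance are determined by the overlaps. Its limit is $\mathsf f_{\rm te}$.

### C.3 Existence

Let $\mathsf x=(\hat M,\hat Q,\hat V,\hat s,\hat U)$ range over its closed convex cone, and let $U$ range over $\prod_q[0,\beta_q/\lambda]$. For $\rho\in[0,1]$, multiply $\mu_1,\mu_2,\chi,\Lambda$ and the $\Sigma_q$ by $\rho$.

From $(\mathsf x,U)$, compute $s$ by (10), then $M,V,Q$ by (11), and then the right-hand sides of the equations for $\mathsf x$. This defines a map $\Psi_\rho(\mathsf x,U)$ into the cone. It is jointly continuous, and $\Psi_0=0$.

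The values of $U$ allowed by (10) form a convex set whose graph over $\mathsf x$ is closed. This set is nonempty, because $\mathsf a_q$ is a nondecreasing $1/\lambda$-Lipschitz function of $\sqrt{\hat s_q}\,\xi$.

The construction of C.2 applies to a fixed point at any $\rho$. Comparing with $a=0$ in (22) bounds $\|\mathsf a\|$ and $\|\mathsf e\|$. This bounds $\hat M$, $\hat Q$ and $Y$, and hence $\hat s$. The bound on $\ell''$ and the inequality $\hat VR\preceq\hat V$ bound $\hat V$ and $\hat U$. So all fixed points satisfy $\|\mathsf x\|\le K_0$, with $K_0$ independent of $\rho$.

Now let $\rho$ depend continuously on $\|\mathsf x\|$, with $\rho=1$ below $K_0$ and $\rho=0$ above $K_0+1$. The resulting correspondence has bounded range, so Kakutani's theorem gives a fixed point. At that point $\|\mathsf x\|\le K_0$, so $\rho=1$. Thus (9)–(11) has a solution for every $m$.

Since $g_q$ is even, $\mathbb E\mathsf a_q=0$. The unconstrained finite-$d$ minimizer is therefore within $o(\sqrt d)$ of $\mathcal C$ in Euclidean norm. By strong convexity, imposing $a\in\mathcal C$ changes none of the limits.

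### C.4 The function $\mathcal E$ has a unique minimizer

Here $\ell$ is only assumed regular. Fix a realization and define $\mathcal E$ by (22). It is convex, and it differs by at most $C\varepsilon$ from its counterpart for $\ell_\varepsilon$. We use two facts.

- Since $|\gamma|<1$, the law of $(y,\kappa)$ is equivalent to the product of its marginals.
- For $m\ne0$, the function $m\cdot\mu_0$ is odd, analytic and not identically zero. So it takes both signs and is nonzero almost everywhere.

**Coercivity.** Suppose $|m_j|\to\infty$ with $\mathcal E(m_j)$ bounded. The corresponding minimizers $a$ are bounded. Along a subsequence, the predictions divided by $|m_j|$ then converge almost surely to $m'\cdot\mu_0$ for some unit vector $m'$.

With positive probability $\ell(y,\cdot)$ is nonconstant, and so tends to infinity in at least one direction. The two facts and Fatou's lemma give a contradiction.

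**Uniqueness.** Suppose $m\ne m'$ both minimize $\mathcal E$. By strong convexity they share the same $a$. Let $f$ be the prediction at their midpoint $\bar m$, and let $D=|(m-m')\cdot\mu_0|/2$, which is positive almost surely. Equality in the convexity inequality forces $\ell(y,\cdot)$ to be affine on $[f-D,f+D]$ almost surely.

*Case $a\ne0$.* The minimizers for $\ell_\varepsilon$ at $\bar m$ converge to $a$ in $L^2$, and C.2 describes their predictions. Given $(y,\omega)$, the variable $\mathsf f_{\rm te}$ is Gaussian. As $\varepsilon\downarrow0$, its mean and variance stay bounded, and its variance stays bounded away from zero because $s\ne0$ in the limit. Also $V(\kappa)\le C$.

The event $\mathsf f_{\rm tr}\in[x_1,x_2]$ is the event
$$x_1+V(\kappa)\ell_\varepsilon'(y,x_1)\le\mathsf f_{\rm te}\le x_2+V(\kappa)\ell_\varepsilon'(y,x_2).$$
This interval stays bounded and has length at least $x_2-x_1$. Its conditional probability is therefore bounded below uniformly in $\varepsilon$.

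So the conditional law of $f$ has full support. Then $\ell(y,\cdot)$ is affine on $\mathbb R$, and being nonnegative it is constant. This contradicts Assumption 2.1.

*Case $a=0$.* Now $e=\ell'(y,\bar m\cdot\mu_0)$ exists and depends only on the base variables. By (21) and independence, all adjoint terms in (20) vanish when $B^*e$ is computed. So $(B^*e)_q$ is Gaussian with variance at least $\|\mu_2^qe\|^2$.

Optimality puts $(B^*e)_q$ in the bounded set $-\partial g_q(0)$, which forces $e=0$. Thus $\bar m\cdot\mu_0(\kappa)$ minimizes $\ell(y,\cdot)$ for almost every $(y,\kappa)$. Letting $\kappa\to0$ shows that $0$ minimizes $\ell(y,\cdot)$ almost surely, again a contradiction.

Hence $\mathcal E$ has a unique minimizer $m_\star$. For a smooth loss, the second case also shows that $s\ne0$ at every solution. In that case (12) is the optimality condition of (22) in $m$, so it holds exactly when $m=m_\star$. With C.2 and C.3, this proves the statements about the system in part (a).

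### C.5 Back to the network

Let $\mathcal E_d(m)$ be the minimum of the objective (2) over $a^m+\mathcal C$, divided by $d$. It is convex in $m$. Since $\|a^m\|=O(1)$, evaluating the penalty at $a$ instead of $a^m+a$ changes $\mathcal E_d(m)$ by $o(1)$. Theorem 3.2 and C.1–C.3 therefore give $\mathcal E_d(m)\to\mathcal E(m)$ for smooth losses. Uniform approximation extends this to regular losses.

Random convex functions that converge pointwise in probability to a function with a unique minimizer have convergent minimizers [20, Appendix II]. Writing $\hat a=a^{\hat m}+P\hat a$, we obtain $\hat m\to m_\star$.

Replacing $\hat m$ by $m_\star$ changes every prediction by $o(1)$. So $P\hat a$ is within $o(d)$ of optimal for (7) at $m_\star$. By strong convexity, it is within $o(\sqrt d)$ of the minimizer. By (18), the two have the same statistics up to $o(1)$. Theorem 3.2 and C.2 now give part (a).

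For (b), note that $\ell_\varepsilon$ satisfies Assumption 2.1 for small $\varepsilon$. Its coefficient $m_\star^\varepsilon$ tends to $m_\star$ by C.4. Strong convexity gives $\|\hat a^\varepsilon-\hat a\|^2\le C\varepsilon d$. By (18), the statistics (3) for the two losses differ by at most
$$C\big(\sqrt\varepsilon+|m_\star^\varepsilon-m_\star|\big)+o(1).$$
The limits for $\ell_\varepsilon$ are therefore Cauchy as $\varepsilon\downarrow0$, and the statistics for $\ell$ converge to their limit. ∎

## Appendix D. Proof of Corollary 4.1

For the square loss,
$$\mathsf e=\frac{\mathsf f_{\rm te}-y}{1+V(\kappa)},\qquad \mathsf e'=\frac1{1+V(\kappa)}.$$
If $\mathsf e$ were zero, optimality in (22) would give $\mathsf a=0$, contrary to C.4. Hence $\hat s_q\ge\|\mu_2^q\mathsf e\|^2>0$ for every $q$.

As a function of $\sqrt{\hat s_q}\,\xi$, the variable $\mathsf a_q$ is nondecreasing, nonconstant and $(\lambda+\hat U_q)^{-1}$-Lipschitz. So $0<U_q\le\beta_q/(\lambda+\hat U_q)$, which gives $\lambda\le\lambda_q<\infty$.

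For the ridge penalties $\lambda_qa^2/2$, equations (10) read
$$U_q=\frac{\beta_q}{\lambda_q+\hat U_q},\qquad s_q=\frac{U_q^2\hat s_q}{\beta_q}.$$
The first holds by the choice of $\lambda_q$. Given $U$, the equations for $m,M,\hat M,V,\hat V,\hat U$ do not involve $\mathsf x=(Q,s,\hat Q,\hat s)$, so they remain satisfied. The other ridge equations have the form $\mathsf x=\Psi(\mathsf x)$, where $\Psi$ is continuous, maps the nonnegative cone to itself and preserves its order.

For the original penalties, Cauchy–Schwarz gives
$$s_q\ge\beta_q(\mathbb E[\xi\,\mathsf a_q])^2=U_q^2\hat s_q/\beta_q.$$
Equality holds only if $\mathsf a_q$ is linear in $\xi$, that is, only if $g_q$ is quadratic. Thus $\mathsf x\ge\Psi(\mathsf x)$.

The iterates of $\Psi$ from $\mathsf x$ therefore decrease to a fixed point $\mathsf x'$, with $Q'\preceq Q$ and $s_q'\le U_q^2\hat s_q/\beta_q$. By Theorem 3.3, this fixed point gives the limit for the ridge penalties.

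The limiting mean squared test error is
$$\mathbb E\Big(y-m\cdot\mu_0-\sum_qM_q\cdot\chi^q\Big)^2+\mathbb E[\mu_1^\top Q\mu_1]+\sum_q\mathbb E[(\mu_2^q)^2]\,s_q.$$
The first term is the same for both sets of penalties. Comparing the other two gives the claim. ∎
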